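\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{booktabs}

\newtheorem{defin}{Definition}
\newtheorem{theo}{Theorem}

\title{A Short Proof of the Identifiability Criterion\\ for Latent Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A latent feature model (LFM) describes data by the product of a binary matrix $Z$
  and a real matrix $W$, and different factors can have the same product.
  Suzuki, Takahashi, Petladwala and Kohmoto showed that, when $W$ has full row rank,
  the factors are identifiable exactly when every invertible matrix $U$ that keeps $ZU$
  binary is a permutation matrix.
  Their proof quotes a factorization theorem for $Z$ of full column rank
  and makes four further verifications for the remaining $Z$.
  This paper proves the same theorem in two short paragraphs,
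  with no case distinction and no quoted theorem.
  The only tools are a right inverse of $W$ and the matrix $I+\bm{b}\bm{b}^\mathrm{T}$.
  The argument also applies when $Z$ is subject to any other constraint in place of being binary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many kinds of data can be explained by a small number of hidden attributes.
In a latent feature model (LFM) \cite{Griffiths2005},
each observation possesses some subset of $K$ {\it latent features}
and is, up to noise, the sum of their contributions.
Estimated features can be interpreted only if the data determine them,
a property known as {\it identifiability}.

Several sufficient conditions for this property are known.
Slawski et al.\ \cite{Slawski2013} studied factorizations with one binary factor
and obtained uniqueness under a separability assumption.
Yen et al.\ \cite{Yen2017} proved identifiability when both factors have rank $K$
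and the columns of the binary factor span no further non-zero binary vector.
Kueng and Tropp \cite{Kueng2019} derived uniqueness from Schur independence,
and Gu et al.\ \cite{Gu2026} recently treated the class of models in which
each feature occurs alone in some observation.

A condition that is both necessary and sufficient was given by
Suzuki et al.\ \cite[Theorem~2]{Suzuki2018}.
It makes no assumption on the rank of the binary factor,
and most of their proof is spent on this point.
At full rank they appeal to a theorem of Laurberg et al.\ \cite{Laurberg2008}.
At lower rank they show separately that the condition fails and that identifiability fails,
each time distinguishing whether the binary factor has a zero column.
We know of no other proof of the full statement.

This paper simplifies that proof in two ways.
First, we read necessity off the real factor, so that the rank of the binary factor
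plays no part in it.
Secondly, we obtain sufficiency from a cancellation rule,
which a single positive definite matrix proves for all binary factors at once.
Both arguments are independent of the binary constraint,
so the criterion extends to arbitrary constraints on that factor.

\section{Latent Feature Models}
\label{sec:model}

An LFM with $N$ observations, $D$ measurements and $K$ features has the form
\begin{equation*}
  X = ZW + \varepsilon, \qquad
  Z \in \mathcal{Z} = \{0,1\}^{N\times K}, \qquad W \in \mathbb{R}^{K\times D}.
\end{equation*}
The rows of $W$ are the features,
the entry $z_{n,k}$ records whether observation $n$ has feature $k$,
and $\varepsilon$ is noise.
Identifiability concerns only the product $ZW$, so no probabilistic assumption is needed.
We write $I$ for the $K\times K$ identity matrix
and $\mathcal{S}_K$ for the group of $K\times K$ permutation matrices.

\section{Analysis of Identifiability}
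\label{sec:identifiability}

\subsection{Identifiability in LFMs}

Relabeling the features never changes $ZW$, but other changes may also preserve it.
For example, let $K=D=2$ and $W=I$. For $Z=I$ and for $Z=(1\;\;1)$ we have, respectively,
\begin{equation*}
  ZW = \begin{pmatrix} 1&1\\0&1 \end{pmatrix}
       \begin{pmatrix} 1&-1\\0&1 \end{pmatrix},
  \qquad
  ZW = \begin{pmatrix} 1&1 \end{pmatrix}
       \begin{pmatrix} 2/3&1/3\\1/3&2/3 \end{pmatrix}.
\end{equation*}
In the first example both factors have changed.
In the second only $W$ has changed, which is possible because $Z$ has a non-zero kernel.
The definition used in \cite{Suzuki2018} rules out both.

\begin{defin}[Identifiability]
  \label{defin:ident}
  A pair $(Z,W)\in\mathcal{Z}\times\mathbb{R}^{K\times D}$ is identifiable if,
  whenever $(Z',W')\in\mathcal{Z}\times\mathbb{R}^{K\times D}$ satisfies $Z'W'=ZW$,
  the matrices $Z'$ and $Z$ have the same set of columns
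  and the matrices $W'$ and $W$ have the same set of rows.
\end{defin}

\subsection{Equivalent Solutions}

Following \cite{Suzuki2018}, put
\begin{equation*}
  H(Z) = \left\{ U\in\mathbb{R}^{K\times K} \;\middle|\; \det U\neq 0,\; ZU\in\mathcal{Z} \right\}.
\end{equation*}
Each $U\in H(Z)$ gives an {\it equivalent solution} $(ZU,U^{-1}W)$,
that is, a pair in $\mathcal{Z}\times\mathbb{R}^{K\times D}$ whose product is $ZW$.
The quotient $H(Z)/\mathcal{S}_K$ identifies matrices that differ only in the order of their columns,
and it is called {\it trivial} when it consists of one class.
Since $I\in H(Z)$ and the class of $I$ is $\mathcal{S}_K$,
\begin{equation}
  \label{eq:trivial}
  H(Z)/\mathcal{S}_K \text{ is trivial} \iff H(Z)\subseteq\mathcal{S}_K .
\end{equation}

\subsection{Necessary and Sufficient Condition for Identifiability}

We can now state the criterion.

\begin{theo}[Suzuki et al.\ \cite{Suzuki2018}]
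  \label{theo:ident}
  For every $Z\in\{0,1\}^{N\times K}$ and every $W\in\mathbb{R}^{K\times D}$ of rank $K$,
  \begin{equation*}
    (Z,W) \text{ is identifiable} \iff H(Z)/\mathcal{S}_K \text{ is trivial}.
  \end{equation*}
\end{theo}

The complete proof is in Sec.~\ref{sec:proof} of the Supplemental Materials.
It rests on two observations.
The first is that a matrix which permutes the linearly independent rows of $W$
must be a permutation matrix, whatever $Z$ may be.
The second is that every vector $\bm{b}$ with $Z\bm{b}=\bm{0}$ gives an element
$I+\bm{b}\bm{b}^\mathrm{T}$ of $H(Z)$, which is a permutation matrix only for $\bm{b}=\bm{0}$.
Triviality therefore allows us to cancel $Z$, just as the rank assumption allows us to cancel $W$.

Table~\ref{tab:comparison} compares this with the original proof, from which we borrow two ideas.
One is to build an element of $H(Z)$ from a kernel vector.
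Suzuki et al.\ rescale one coordinate when $Z$ has a zero column,
and otherwise replace a column of $I$ by the kernel vector.
The matrix $I+\bm{b}\bm{b}^\mathrm{T}$ performs their rescaling in an arbitrary direction,
which makes the second construction unnecessary.
The other is the classical fact, used in \cite{Laurberg2008} and quoted from there in \cite{Suzuki2018},
that two full-rank factorizations differ by a change of basis.
The closing lines of our proof carry out the standard argument for it directly.

\begin{table}[tb]
  \centering
  \caption{The two proofs of Theorem~\ref{theo:ident}.}
  \label{tab:comparison}
  \vspace{4pt}
  \small
  \begin{tabular}{lll}
    \toprule
     & Suzuki et al.\ \cite{Suzuki2018} & This paper \\
    \midrule
    Quoted theorem & Laurberg et al.\ \cite{Laurberg2008} & none \\
    Kinds of $Z$ treated separately & three & no distinction \\
    Matrices built from the kernel of $Z$ & two, each used twice & one, used once \\
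    ``Identifiable $\Rightarrow \mathrm{rank}(Z)=K$'' & separate step & not needed \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Other Constrained Factorizations}

Definition~\ref{defin:ident} and the set $H(Z)$ make sense for any
$\mathcal{Z}\subseteq\mathbb{R}^{N\times K}$,
and neither direction of our proof uses any property of $\mathcal{Z}$.
Thus, for every such set, every $Z\in\mathcal{Z}$ and every $W\in\mathbb{R}^{K\times D}$ of rank $K$,
the pair $(Z,W)$ is identifiable if and only if $H(Z)\subseteq\mathcal{S}_K$.
This is possible because $I+\bm{b}\bm{b}^\mathrm{T}$ leaves $Z$ unchanged.
The column replacement in \cite{Suzuki2018} turns a column of $Z$ into zero,
which a constraint such as $\mathcal{Z}=\{1,2\}^{N\times K}$ would forbid.

\appendix

\section*{Supplemental Materials}

\section{Remark on the rank of $W$}

The assumption $\mathrm{rank}(W)=K$ enters the proof only through the existence of a right inverse of $W$,
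for instance $W^\mathrm{T}(WW^\mathrm{T})^{-1}$.
It cannot be dropped.
For $N=K=D=1$, $Z=(1)$ and $W=(0)$, we have $H(Z)=\mathcal{S}_1$,
yet $Z'=W'=(0)$ has the same product.

\section{Proof of Theorem \ref{theo:ident}}
\label{sec:proof}

By \eqref{eq:trivial}, we must show that $(Z,W)$ is identifiable if and only if
$H(Z)\subseteq\mathcal{S}_K$.
Since $\mathrm{rank}(W)=K$, we can fix a matrix $R$ with $WR=I$.

\begin{itemize}
  \item Identifiability implies $H(Z)\subseteq\mathcal{S}_K$.

  Let $U\in H(Z)$.
  As $(ZU)(U^{-1}W)=ZW$, the matrices $U^{-1}W$ and $W$ have the same set of rows.
  Multiplying on the right by $R$ shows that $U^{-1}$ and $I$ have the same set of rows.
  Hence $U^{-1}$, and with it $U$, is a permutation matrix.

  \item $H(Z)\subseteq\mathcal{S}_K$ implies identifiability.

  If $Z\bm{b}=\bm{0}$, then $I+\bm{b}\bm{b}^\mathrm{T}$ is positive definite and
  $Z(I+\bm{b}\bm{b}^\mathrm{T})=Z$, so it lies in $H(Z)\subseteq\mathcal{S}_K$.
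  Its diagonal entries $1+b_k^2$ are then at most $1$, so $\bm{b}=\bm{0}$.
  Thus $Z$ is injective.
  Now let $ZW=Z'W'$ with $Z'\in\mathcal{Z}$.
  Then $Z=Z'(W'R)$, so the square matrix $W'R$ is injective too, and has an inverse $U$.
  From $ZU=Z'$ we get $U\in H(Z)\subseteq\mathcal{S}_K$,
  and cancelling $Z$ in $ZW=ZUW'$ gives $W=UW'$.
  So $Z'$ has the same columns as $Z$, and $W'$ has the same rows as $W$. $\square$
\end{itemize}

\end{document}
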